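# Follow the Perturbed Leader: The Limits of Parallelism with Linear Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many parallel rounds are needed to solve a nonconvex-nonconcave minimax game with an oracle for linearly perturbed best responses. Suggala and Netrapalli showed that Optimistic Follow the Perturbed Leader (OFTPL) solves smooth games at the rate $\tilde O(d^2/T)$ in $T$ rounds. We prove that no randomized algorithm with polynomially many queries can improve the exponent of $T$. On the Euclidean unit ball, an algorithm that makes $N\le e^{d/10}$ queries needs $\Omega(d/(\epsilon\log N))$ rounds and $\Omega(d/\epsilon^2)$ oracle calls to reach accuracy $\epsilon$. We show that OFTPL with Gaussian noise achieves $O(d/\epsilon)$ rounds and $O(d/\epsilon^2)$ calls simultaneously. For games that are only Lipschitz, parallelism saves at most a logarithmic factor. The round bounds extend to Hölder smooth games and to every symmetric convex domain of at least polylogarithmic effective dimension. After a burn-in period, the optimal smooth rate on such a domain is $w^2/T$ up to logarithms, where $w$ is its Gaussian width.

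## 1 Introduction

We consider the computation of mixed Nash equilibria of a game $\min_x\max_y f(x,y)$ with no convexity assumption on $f$. A common approach reduces this task to offline optimization. One assumes an oracle that optimizes a player's payoff against a mixture of the opponent's actions, after adding a linear perturbation. With this oracle, Follow the Perturbed Leader (FTPL) [4] reaches accuracy $\epsilon$ in Lipschitz games after $\mathrm{poly}(d)/\epsilon^2$ sequential calls [2, 3].

Suggala and Netrapalli [1] discovered that smoothness makes this reduction parallel. Their optimistic algorithm arranges the calls in $\mathrm{poly}(d)/\epsilon$ rounds. It is natural to ask whether one can go further. An algorithm could make many more calls per round, choose the perturbations adaptively, or solve the game on all actions found so far exactly.

We show that none of these ideas saves more than a logarithmic factor over OFTPL with the right noise. Suppose the domain is the unit ball and $\nabla f$ is $\alpha$-Hölder. With $T\ge d$ rounds and $m$ calls per round, the best achievable error is
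$$
\left(\frac dT\right)^{\frac{1+\alpha}2}+\sqrt{\frac d{mT}},
$$
up to constants and one logarithm in the first term. The case $\alpha=1$ shows that the round and call exponents in [1] are both optimal. The case $\alpha=0$ shows that smoothness is necessary for the speedup. On other symmetric domains, the squared Gaussian width replaces $d$ in the first term. In the $\ell_1$ setting of [1], we reduce the factor $d^2$ to $d$ and show that no smaller power of $d$ is possible.

The main contribution is the lower bound on rounds. We embed a game in which the larger number wins, and represent each number by a random cloud of small bumps. Each cloud hides the next one from linear perturbations, so a round reveals only one new number. The difficulty is to fit enough clouds into an arbitrary convex body. We place them on level sets of a Gaussian smoothing of the body's norm. Pisier's inequality then relates this construction to the Gaussian width, which controls the upper bound.

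## 2 Preliminaries and Background Material

**Minimax Games.** Both players act in a known compact convex set $\mathcal X\subset\mathbb R^d$. The error of a pair of distributions is
$$
\mathrm{gap}(P,Q)=\max_{y\in\mathcal X}f(P,y)-\min_{x\in\mathcal X}f(x,Q).
$$
For $\alpha\in[0,1]$, let $\mathcal G_\alpha(L)$ be the class of $f\in C^1(\mathbb R^{2d})$ such that $\|\nabla f(z)-\nabla f(z')\|\le L\|z-z'\|^\alpha$ for distinct $z,z'\in\mathcal X^2$. Smooth games correspond to $\alpha=1$ and Lipschitz games to $\alpha=0$.

**Oracle Model.** In each round, an algorithm submits a batch of queries, chosen using its random seed and the earlier answers. Queries are of two kinds.

- A *best response query* specifies a vector $\sigma\in\mathbb R^d$ and a finitely supported signed measure $\mu$ on $\mathcal X$. It returns an exact maximizer over $\mathcal X$ of $f(\cdot,\mu)+\langle\sigma,\cdot\rangle$ or of $f(\mu,\cdot)+\langle\sigma,\cdot\rangle$, as the algorithm chooses. Ties go to the lexicographically largest point. Changing signs gives minimization.
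- A *local query* specifies $(x,y)\in\mathcal X^2$. It returns the value of $f$ there and all derivatives that exist.

The algorithm then outputs two arbitrary distributions. A query *mentions* the atoms of $\mu$, or the points $x$ and $y$. The algorithm has *size* $N$ if, whatever answers it receives, it makes at most $N$ queries and mentions at most $N$ distinct points. For an algorithm with $T$ rounds, we take $N\ge\max\{T+1,10\}$. This model includes the algorithm of [1, Theorem 5.2], as well as fictitious play and double oracle methods.

**Nonconvex FTPL.** Agarwal, Gonen and Hazan [2] showed that linear perturbations suffice for nonconvex online learning, and [3] obtained $\sqrt T$ regret. The analysis in [1] adds the negative terms that drive optimistic methods [20]. Hazan's book [5, Algorithm 40] analyzes nonconvex Gaussian FTPL in terms of the Gaussian width. Our upper bound combines that stability argument with the framework of [1]. Its new ingredient is a dimension-free bound on the sampling error.

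**Lower Bounds.** We know of no published lower bound on rounds in the model above. Hazan and Koren [6] give lower bounds for unperturbed best responses. Zhang and Sandholm [7] use the larger-number game against the double oracle algorithm, and we use the same finite game.

Lower bounds for parallel convex minimization [8, 9, 10] concern problems that a single optimization call solves. We borrow their device of coupling an execution with one on truncated instances. Lower bounds for parallel boosting [11] use an adversarial weak learner, whereas our oracle is exact. First-order lower bounds for bilinear games [12, 13] use instances that one round of $O(d)$ gradient queries reveals completely. Our bound on the total number of calls adapts the sparsity obstruction of Althöfer [14] and Klein and Young [15].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. A measure in an argument of $f$ denotes integration. The vector $g$ is standard Gaussian, and $g_E$ is standard Gaussian in a subspace $E$. The Gaussian width of $\mathcal X$ is $w=\mathbb E\max_{x\in\mathcal X}\langle g,x\rangle$, and its diameter is $D$. If $\mathcal X$ is an origin-symmetric convex body, $\|\cdot\|_{\mathcal X}$ is the norm with unit ball $\mathcal X$, and
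$$
v_E=\frac{\dim E}{\mathbb E\|g_E\|_{\mathcal X}}.
$$
If $r\mathbb B\subset\mathcal X$, then $v_E\ge r\sqrt{\dim E}$. We denote volume in $E$ by $|\cdot|$. The letters $c,C$ denote positive absolute constants.

## 3 Hiding from Linear Perturbations

A linear perturbation can select only the outermost of a family of identical bumps. One could therefore hide each cloud in the convex hull of the previous one. However, a $\rho$-separated subset of $\mathbb B$ has at most $1+\rho^{-2}$ convex layers, because removing a layer reduces the largest squared norm by at least $\rho^2$ (see [16] for related estimates). This approach cannot produce a factor of $d$.

We ask for less: each fixed direction should be unlikely to expose the inner cloud. The following proposition supplies the geometry.

**Proposition 3.1.** *Let $\mathcal X$ be an origin-symmetric convex body and $E$ a subspace of dimension $k\ge2$. Let $n\ge2$ and $0<\Lambda\le k$, and put*
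$$
h=\min\left\{\frac18,\frac k{4n\Lambda}\right\},\qquad s=\frac{v_E}{8k},\qquad \omega=\sqrt h\left(\frac{s\sqrt h}2\right)^k.
$$
*There are convex bodies $E\cap\frac12\mathcal X\supset K_1\supset\dots\supset K_n$, each of volume greater than $\omega$, such that for every closed halfspace $H$ of $E$ and every $j<n$,*
$$
|H\cap K_j|=\omega\quad\Longrightarrow\quad|H\cap K_{j+1}|\le e^{-\Lambda}\omega.
$$

The next proposition shows that $v_E$ can be made nearly as large as $w$. It follows from Pisier's inequality [17] by a standard argument going back to Figiel and Tomczak-Jaegermann [18].

**Proposition 3.2.** *Every origin-symmetric convex body has a subspace $E$ with $v_E\ge cw/\log^2(ed)$ and $\dim E\ge v_E^2/D^2$.*

## 4 Lower Bounds

### 4.1 Number of Rounds

We now state our main theorem.

**Theorem 4.1.** *Let $\mathcal X\supset r\mathbb B$ be an origin-symmetric convex body, and let $E$ be a subspace with $\dim E\ge10\log N$. For every $\alpha\in[0,1]$ and every randomized algorithm with $T$ rounds and size $N$, there is an $f\in\mathcal G_\alpha(L)$ on which, with probability at least $1/2$,*
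$$
\mathrm{gap}(P,Q)\ge cL\min\left\{r^2,\ \frac{v_E^2}{T\log N}\right\}^{\frac{1+\alpha}2}.
$$

The hard games are infinitely differentiable, satisfy $f(x,y)=-f(y,x)$, and have a pure equilibrium. The difficulty therefore lies in finding an equilibrium, and not in representing one. The theorem also needs no adversarial tie-breaking or oracle error. Some restriction on $N$ is necessary, since one round of local queries on a fine net solves the game.

### 4.2 Number of Oracle Calls

The second lower bound holds for any number of rounds.

**Theorem 4.2.** *Let $\mathcal X=\mathbb B$, $d\ge C$ and $N\le e^{d/4}$. For every $\alpha\in[0,1]$ and every randomized algorithm of size $N$ that makes at most $M$ best response queries, there is an $f\in\mathcal G_\alpha(L)$ on which, with probability at least $1/2$,*
$$
\mathrm{gap}(P,Q)\ge cL\min\{1,\sqrt{d/M}\}.
$$

## 5 Optimality of OFTPL for Minimax Games

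We next show that one algorithm meets both bounds. For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal Z=\mathcal X^2$, define
$$
A(z,z')=f(x',y)-f(x,y'),\qquad AR=\int A(\cdot,z')\,dR(z').
$$
Algorithm 1 is Algorithm 4 of [1] with Gaussian noise, and with the first iteration treated like the others. Each maximization splits into one best response query per player. The algorithm thus uses $2T$ rounds of $2m$ calls.

> **Algorithm 1: Gaussian OFTPL**
>
> **Input:** noise level $\eta$, batch size $m$, number of iterations $T$. Set $S_0=0$.
>
> For $t=1,\dots,T$:
> 1. Maximize $S_{t-1}+\eta\langle g,\cdot\rangle$ over $\mathcal Z$ for $m$ fresh Gaussian vectors $g$. Let $\tilde R_t$ be the empirical distribution of the answers.
> 2. Do the same with $S_{t-1}+A\tilde R_t$ in place of $S_{t-1}$, obtaining $R_t$.
> 3. Set $S_t=S_{t-1}+AR_t$.
>
> **Return** the two marginals of $\frac1T\sum_tR_t$.

**Theorem 5.1.** *Suppose that for all $z',z''\in\mathcal Z$,*
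$$
\|A(\cdot,z')-A(\cdot,z'')\|_{\mathrm{Lip}}\le\min\{L_0\|z'-z''\|^\alpha,\ G_0\}.\tag{1}
$$
*Then, for a choice of $\eta$ depending only on $L_0,G_0,\alpha,w,m,T$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{gap}(P,Q)\le CL_0\left(\frac{w^2}T\right)^{\frac{1+\alpha}2}+\frac{CG_0w}{\sqrt{mT}}.
$$
*Every $f\in\mathcal G_\alpha(L)$ satisfies (1) with $L_0=\sqrt2L$ and $G_0=\sqrt2LD^\alpha$.*

For the unit ball, $w\le\sqrt d\le v_{\mathbb R^d}$. Theorems 4.1, 4.2 and 5.1 then determine the tradeoff between rounds and calls.

**Corollary 5.1 (Euclidean ball).** *Let $\mathcal X=\mathbb B$, $T\ge d\ge C$, $m\ge2$ and $mT\le N\le e^{d/10}$. Let $\mathcal E$ be the minimax expected gap on $\mathcal G_\alpha(L)$ over algorithms of size $N$ with $T$ rounds and at most $m$ best response queries per round. Then*
$$
c\left[\left(\frac d{T\log N}\right)^{\frac{1+\alpha}2}+\sqrt{\frac d{mT}}\right]\le\frac{\mathcal E}L\le C\left[\left(\frac dT\right)^{\frac{1+\alpha}2}+\sqrt{\frac d{mT}}\right].
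$$

In particular, Algorithm 1 reaches accuracy $L\epsilon$ with $O(d\epsilon^{-2/(1+\alpha)})$ rounds and $O(d/\epsilon^2)$ calls in total. The first count is optimal up to a factor $\log N$, and the second up to a constant.

For general domains, we combine Theorem 4.1 with Proposition 3.2. The upper bound below uses $D\le\sqrt{2\pi}\,w$.

**Corollary 5.2 (General domains).** *Let $\mathcal X\supset r\mathbb B$ be an origin-symmetric convex body. Suppose $T\ge w^2/r^2$, and suppose the effective dimension $w^2/D^2$ is at least $C\log N\log^4(ed)$. Then every algorithm with $T$ rounds and size $N$ has worst-case expected gap on $\mathcal G_\alpha(L)$ at least*
$$
cL\left(\frac{w^2}{T\log N\log^4(ed)}\right)^{\frac{1+\alpha}2}.
$$
*Algorithm 1 with $m=T$ has expected gap at most $CL(w^2/T)^{(1+\alpha)/2}$.*

For familiar domains one can apply Theorem 4.1 directly with $E=\mathbb R^d$, which only requires $d\ge10\log N$. Up to logarithms, the optimal smooth rate is $Ld^2/T$ on $[-1,1]^d$ for $T\ge d^2$, and $L/T$ on the $\ell_1$ unit ball for $T\ge d$.

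Finally, we return to the norms of [1, Theorem 5.2]. There the domain has $\ell_1$ diameter at most $D_1$, and
$$
\|\nabla_xf(z)-\nabla_xf(z')\|_\infty+\|\nabla_yf(z)-\nabla_yf(z')\|_\infty\le L\|z-z'\|_1\qquad(z,z'\in\mathcal X^2).\tag{2}
$$
The rate proved there is $O(d^2D_1^2(L+1)\log d/T)$, plus a term involving the Lipschitz constant of $f$, with batch size $m=T$.

**Theorem 5.2.** *Consider games satisfying (2) on convex domains of $\ell_1$ diameter at most $D_1$.*

1. *Algorithm 1 with $m=\lceil T/d\rceil$ has expected gap at most $CLD_1^2\,d\log(2d)/T$.*
2. *If $T\ge d\ge20\log N$, then on some such domain every algorithm with $T$ rounds and size $N$ has worst-case expected gap at least $cLD_1^2\sqrt d/(T\log N)$.*
3. *If $T\le d/(100\log N)$, the same holds with the lower bound $cLD_1^2$.*

For algorithms of polynomial size, a guarantee of the form $\tilde O(LD_1^2d^aT^{-b})$ therefore requires $b\le1$ and $a\ge b$. Algorithm 1 attains $a=b=1$. For $T\gg d$, a factor of about $\sqrt d$ remains between parts 1 and 2.

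## 6 Conclusion

We determined, up to logarithms, how far parallelism speeds up the solution of Hölder smooth nonconvex-nonconcave games with linearly perturbed best responses. Gaussian OFTPL is optimal in rounds, and on the ball it is simultaneously optimal in total calls. We have not resolved the factor $\log N$, the range $T<w^2/r^2$ on general domains, or the factor $\sqrt d$ in Theorem 5.2. Theorem 4.1 uses both the nonconvexity of the game and the linearity of the perturbations. It makes no claim about convex-concave games, or about the nonlinear perturbations that the general framework of [1] also permits.

## A Hiding from Linear Perturbations

### A.1 Proof of Proposition 3.1

For $z\in E$, define
$$
V(z)=\mathbb E\|z+sg_E\|_{\mathcal X},\qquad K(a)=\{z\in E:V(z)\le a\}.
$$
The function $V$ is convex and $1$-Lipschitz with respect to $\|\cdot\|_{\mathcal X}$. Our choice of $s$ gives $V(0)=1/8$, and Jensen's inequality gives $V(z)\ge\|z\|_{\mathcal X}$.

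**Lemma A.1 (Large caps).** *If $H$ is a closed halfspace of $E$ and $z\in H$, then $|H\cap K(V(z)+h)|\ge2^k\omega$.*

*Proof.* Choose a line through the origin that contains a subgradient of $V$ at $z$. Write $g_E=g_\parallel+g_\perp$ for the components along and orthogonal to this line, and put
$$
u=\sqrt h\,sg_\perp+h\,sg_\parallel.
$$
The subgradient inequality gives $V(z+\sqrt h\,sg_\perp)\ge V(z)$. By Jensen's inequality and the addition of independent Gaussians,
$$
\mathbb EV(z+\sqrt h\,sg_\perp)\le\mathbb E\|z+\sqrt{1+h}\,sg_E\|_{\mathcal X}\le V(z)+\frac{\sqrt{1+h}-1}8\le V(z)+\frac h{16}.
$$
Jensen's inequality also gives $\mathbb E\|hsg_\parallel\|_{\mathcal X}\le h/8$. Hence $\mathbb E(V(z+u)-V(z))_+\le3h/16$.

By Markov's inequality, $z+u\notin K(V(z)+h)$ with probability at most $1/4$. By symmetry, $z+u\in H$ with probability at least $1/2$. So $z+u$ lies in $H\cap K(V(z)+h)$ with probability at least $1/4$. The density of $u$ is at most $(2\pi)^{-k/2}/(2^k\omega)$, and $(2\pi)^{k/2}\ge4$. The volume bound follows. ∎

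Set $\delta=h\Lambda/k$, $a_j=\frac12-j\delta$ and $K_j=K(a_j)$. Since $n\delta\le1/4$, we have $\frac18+h\le a_j\le\frac12$. Thus $K_j\subset\frac12\mathcal X$, and Lemma A.1 at $z=0$ gives $|K_j|>\omega$.

Suppose $|H\cap K_j|=\omega$. We may assume that $H$ meets $K_{j+1}$. By the convexity of $V$ and the Brunn–Minkowski inequality, the function $\psi(a)=|H\cap K(a)|^{1/k}$ is concave on $[a_{j+1},\infty)$. Lemma A.1 gives $\psi(a_j+h)\ge2\psi(a_j)$. Therefore
$$
\frac{\psi(a_j)-\psi(a_{j+1})}\delta\ge\frac{\psi(a_j+h)-\psi(a_j)}h\ge\frac{\psi(a_j)}h.
$$
It follows that $|H\cap K_{j+1}|\le(1-\Lambda/k)^k\omega\le e^{-\Lambda}\omega$. ∎

### A.2 Proof of Proposition 3.2

We use Pisier's inequality in the following form [17, Chapter 2]. For any norm $\|\cdot\|_{\mathcal X}$ on $\mathbb R^d$ and any square integrable $F:\mathbb R^d\to\mathbb R^d$, the matrix $\Gamma=\mathbb E[F(g)g^\top]$ satisfies
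$$
\left(\mathbb E\|\Gamma g\|_{\mathcal X}^2\right)^{1/2}\le C\log(ed)\left(\mathbb E\|F(g)\|_{\mathcal X}^2\right)^{1/2}.
$$
Let $F(g)$ maximize $\langle g,\cdot\rangle$ over $\mathcal X$. Then $\operatorname{tr}\Gamma=w$ and $\mathbb E\|\Gamma g\|_{\mathcal X}\le C\log(ed)$.

Let $s_1\ge\dots\ge s_d$ be the singular values of $\Gamma$, with left singular vectors $u_i$. Since $\sum_is_i\ge w$, some $k$ satisfies $ks_k\ge w/\log(ed)$. Put $E=\operatorname{span}(u_1,\dots,u_k)$. The quantity $\mathbb E\|\sum_is_ig_iu_i\|_{\mathcal X}$ is even and convex in each $s_i$, hence nondecreasing in each $|s_i|$. So $s_k\mathbb E\|g_E\|_{\mathcal X}\le C\log(ed)$, which gives the bound on $v_E$.

Finally, $\mathbb E\|g_E\|_{\mathcal X}\ge(2/D)\,\mathbb E\|g_E\|\ge\sqrt k/D$, so $v_E\le D\sqrt k$. ∎

## B Lower Bounds

In each lower bound, we draw $f$ from a distribution that does not depend on the algorithm. By averaging, it suffices to treat an algorithm whose random seed is fixed.

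### B.1 Bump Games

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Take finitely many centers, more than $2\rho$ apart, with labels in $\{1,\dots,n\}$. We call the closed ball of radius $\rho$ around a center its *bump*. Define
$$
\phi_j(x)=\sum_{z\text{ with label }j}\chi\left(\frac{\|x-z\|^2}{\rho^2}\right),\qquad\phi_0=1-\sum_{j\ge1}\phi_j.
$$
For a matrix $(U_{ij})_{i,j=0}^n$ with entries in $[-1,1]$, set
$$
f(x,y)=\varepsilon\sum_{i,j=0}^nU_{ij}\phi_i(x)\phi_j(y).\tag{3}
$$

**Lemma B.1.** *There is an absolute constant $c_0>0$ such that $f\in\mathcal G_\alpha(L)$ when $\varepsilon=c_0L\rho^{1+\alpha}$.*

*Proof.* Near any point, $f/\varepsilon=u_0+u_1b(x)+u_2b'(y)+u_3b(x)b'(y)$, where $|u_i|\le4$ and $b,b'$ are single bump functions. The gradient and the Hessian operator norm of $x\mapsto\chi(\|x\|^2)$ are bounded independently of $d$. Thus $\|\nabla f\|\le C\varepsilon/\rho$ and $\|\nabla^2f\|\le C\varepsilon/\rho^2$ everywhere. Consequently,
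$$
\|\nabla f(z)-\nabla f(z')\|\le\frac{C\varepsilon}\rho\min\left\{1,\frac{\|z-z'\|}\rho\right\}\le\frac{C\varepsilon}{\rho^{1+\alpha}}\|z-z'\|^\alpha.\qquad∎
$$

We use this value of $\varepsilon$ throughout Appendix B. For a best response query with objective $J$, the *key* of a point $x$ is $(J(x),x_1,\dots,x_d)$. The oracle returns the point whose key is lexicographically largest.

### B.2 Proof of Theorem 4.1

#### B.2.1 Construction

Apply Proposition 3.1 with $n=T+1$ and $\Lambda=10\log N$. Then $h\ge1/(4n)$ and $\Lambda\le3N$. Set
$$
\rho=\min\left\{\frac r4,\frac{s\sqrt{hk}}{120}\right\}.
$$
We have $s\sqrt{hk}=\frac{v_E}8\min\{(8k)^{-1/2},(4n\Lambda)^{-1/2}\}$ and $v_E\ge r\sqrt k$. Hence
$$
\rho\ge c\min\{r,\ v_E/\sqrt{T\log N}\},
$$
and it suffices to force a gap of $\varepsilon$.

Let $Z_1,\dots,Z_n$ be independent Poisson processes, where $Z_j$ has intensity $\Lambda/\omega$ on $K_j$. For $j\le t\le n$, let $Z_j^t$ consist of the points of $Z_j$ that have no other point of $Z_j\cup\dots\cup Z_t$ within distance $3\rho$. The points of $Z_1^t\cup\dots\cup Z_t^t$ are more than $3\rho$ apart, and their bumps lie in $\frac34\mathcal X$.

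Give the points of $Z_j^t$ the label $j$. Let $\phi_j^t$ be the resulting functions, with $\phi_j^t=0$ for $j>t$. Let $f^t$ be the game (3) with these functions and $U_{ij}=\operatorname{sign}(j-i)$. Then $f^t$ depends only on $Z_1,\dots,Z_t$. The hard game is $f=f^n$.

#### B.2.2 Intermediate Results

**Lemma B.2 (Locality).** *If $x$ is farther than $4\rho$ from $Z_{t+1}\cup\dots\cup Z_n$, then $\phi_j^t=\phi_j^n$ near $x$ for every $j$.*

*Proof.* Every center added or removed in passing from $f^t$ to $f^n$ is within $3\rho$ of $Z_{t+1}\cup\dots\cup Z_n$. It is therefore farther than $\rho$ from $x$. ∎

**Lemma B.3 (Sparsity).** *For any fixed $x$, the expected number of points of $Z_1\cup\dots\cup Z_n$ within $4\rho$ of $x$ is at most $N^{-6}$.*

*Proof.* A $k$-dimensional ball of radius $a$ has volume at most $(5a/\sqrt k)^k$. The expectation is thus at most
$$
\frac{n\Lambda}\omega\left(\frac{20\rho}{\sqrt k}\right)^k\le\frac{n\Lambda}{\sqrt h}\,3^{-k}\le2n^{3/2}\Lambda e^{-\Lambda}\le N^{-6}.\qquad∎
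$$

For nonzero $\theta\in E$, let $H_t(\theta)=\{z\in E:\langle\theta,z\rangle\ge\tau\}$, where $\tau$ is chosen so that $|H_t(\theta)\cap K_t|=\omega$.

**Lemma B.4 (Hiding).** *Fix $\theta$ and $t\le n$. With probability at least $1-4N^{-5}$, the halfspace $H_t(\theta)$ contains a point of $Z_t^t$ and no point of $Z_{t+1}\cup\dots\cup Z_n$.*

*Proof.* The number of points of $Z_t$ in the halfspace is Poisson with mean $\Lambda$, so it is zero with probability $e^{-\Lambda}$. By the Mecke formula and Lemma B.3, the expected number of these points with another point of $Z_t$ within $3\rho$ is at most $\Lambda N^{-6}$. By Proposition 3.1, the expected number of points of later processes in the halfspace is at most $n\Lambda e^{-\Lambda}$. These three terms sum to at most $4N^{-5}$. ∎

#### B.2.3 Main Argument

Consider the *ideal run*, in which the queries of round $t$ are answered using $f^t$. Its round $t$ queries depend only on $Z_1,\dots,Z_{t-1}$. Its round $t$ answers depend only on $Z_1,\dots,Z_t$.

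For a best response query with perturbation $\sigma$, let $\theta$ be the first nonzero vector among the orthogonal projections of $\sigma,e_1,\dots,e_d$ onto $E$. Call the ideal run *good* if $Z_n^n\ne\emptyset$ and the following hold for every $t\le T$:

- **(a)** Every point mentioned in round $t$ is farther than $4\rho$ from $Z_t\cup\dots\cup Z_n$.
- **(b)** Every point returned in round $t$ is farther than $4\rho$ from $Z_{t+1}\cup\dots\cup Z_n$.
- **(c)** The event of Lemma B.4 holds for $(\theta,t)$, for every best response query of round $t$.

In each condition, the point or direction is independent of the processes against which it is tested. It suffices to check (a) when a point is first mentioned. By Lemmas B.3 and B.4, the run fails to be good with probability at most $2N^{-5}+4(N+1)N^{-5}<0.01$.

**A good run is the true run.** We show that every answer in a good run is the answer for $f^n$. For local queries, this follows from (a) and Lemma B.2.

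Consider a round $t$ best response query $(\mu,\sigma)$ for the first argument of $f$. The second argument is symmetric. By (a) and Lemma B.2, the values $\phi_j^t(y)$ and $\phi_j^n(y)$ agree at every atom $y$ of $\mu$, and they vanish for $j\ge t$. Hence there are coefficients $\lambda_0,\dots,\lambda_n$ such that
$$
f^u(x,\mu)=\sum_{i=0}^n\lambda_i\phi_i^u(x)\quad\text{for }u\in\{t,n\},\qquad\lambda_t=\lambda_{t+1}=\dots=\lambda_n.\tag{4}
$$
Write $\mathrm{key}^u$ for the key under $f^u$. We claim that for every $x\in\mathcal X$ there is an $x'\in\mathcal X$ with $\mathrm{key}^t(x')\ge\mathrm{key}^n(x)$. There are three cases.

1. Suppose $x$ lies in no bump of $f^n$. Let $x'$ be the lexicographically largest maximizer of $\langle\sigma,\cdot\rangle$ on $\mathcal X$. It is an extreme point of $\mathcal X$, so it lies in no bump of $f^t$. Both payoffs in (4) equal $\lambda_0$, and the claim follows.

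2. Suppose $x$ lies in the bump of $z\in Z_j^n$ with $j\le t$. Then $z\in Z_j^t$, and we take $x'=x$.

3. Suppose $x$ lies in the bump of $z\in Z_j^n$ with $j>t$. By (c), some $z'\in Z_t^t$ satisfies $\langle\theta,z'-z\rangle>0$. Take $x'=x+z'-z$, which lies in the bump of $z'$. By (4), $f^t(x',\mu)=f^n(x,\mu)$. The difference of the keys is therefore
$$
(\langle\sigma,z'-z\rangle,\langle e_1,z'-z\rangle,\dots,\langle e_d,z'-z\rangle).
$$
Since $z'-z\in E$, its first nonzero entry is $\langle\theta,z'-z\rangle>0$.

Let $x^*$ be the ideal answer. By (b), Lemma B.2 and the claim,
$$
\mathrm{key}^n(x^*)=\mathrm{key}^t(x^*)\ge\mathrm{key}^t(x')\ge\mathrm{key}^n(x)\qquad\text{for every }x\in\mathcal X.
$$
So $x^*$ is also the answer for $f^n$.

**Bounding the gap.** The ideal output $(P,Q)$ is independent of $Z_n$. Lemma B.3 gives $\mathbb E\int\phi_n^n\,d(P+Q)\le2N^{-6}$. With probability at least $0.9$, the run is good and this integral is at most $1$.

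Any $z\in Z_n^n$ satisfies $f(x,z)=\varepsilon(1-\phi_n^n(x))=-f(z,x)$. Thus $(z,z)$ is a pure equilibrium, and on the event above,
$$
\mathrm{gap}(P,Q)\ge f(P,z)-f(z,Q)=\varepsilon\left(2-\int\phi_n^n\,d(P+Q)\right)\ge\varepsilon.\tag{5}
$$
This proves the theorem. ∎

### B.3 Proof of Theorem 4.2

We may assume $d\le M\le e^{d/4}$. Set $n=\lceil e^d\rceil$, $J=\lfloor d/10\rfloor$ and $\gamma=\sqrt{J/(32M)}$.

#### B.3.1 Intermediate Results

The following is a version of the sparsity bound in [14, 15].

**Lemma B.5.** *There is a matrix $U\in\{\pm1\}^{n\times n}$ such that every probability vector $p$ with at most $M$ nonzero entries satisfies $\max_j(p^\top U)_j\ge\gamma$ and $\min_i(Up)_i\le-\gamma$.*

*Proof.* Draw the entries independently and uniformly. Fix $p$, and split its support into $J$ blocks of size at most $2M/J$. The restrictions $p_1,\dots,p_J$ of $p$ to the blocks satisfy $\sum_b\|p_b\|\ge\sqrt{J/(2M)}=4\gamma$.

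By the Paley–Zygmund inequality and symmetry, a Rademacher sum with coefficients $p_b$ is at least $\|p_b\|/2$ with probability at least $3/32$. So each column has $(p^\top U)_j\ge2\gamma$ with probability at least $(3/32)^J\ge e^{-d/4}$. All columns fail with probability at most $\exp(-e^{3d/4})$.

The $M$-sparse probability vectors have a $\gamma$-net in $\ell_1$ of size at most $(3n/\gamma)^M\le\exp(2de^{d/4})$. A union bound over this net, applied to both $U$ and $-U^\top$, proves the lemma for large $d$. ∎

#### B.3.2 Main Argument

Extend $U$ by $U_{00}=0$, $U_{0j}=1$ and $U_{i0}=-1$ for $i,j\ge1$. By a volume comparison, $\frac12\mathbb B$ contains a $\frac1{40}$-separated set of at least $20^d$ *sites*. Independently for each site, choose each label in $\{1,\dots,n\}$ with probability $e^{-2d}$, and otherwise leave the site empty. Let $f$ be the game (3) on the labelled sites, with $\rho=1/100$.

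A site is labelled with probability $q=ne^{-2d}\le2e^{-d}$. Every label occurs, except with probability at most $n\exp(-(20/e^2)^d)$.

We answer the queries by exposing labels gradually. When a point is mentioned, expose the site within distance $\rho$ of it, if there is one. This answers local queries. For a best response query, it determines the coefficients of the objective in terms of $\phi_0,\dots,\phi_n$.

These coefficients determine the best key outside all bumps, which is attained on the unit sphere. They also determine, for each pair $(z,i)$, the best key in the bump of $z$ if $z$ had label $i$. Test whether $z$ has label $i$ in decreasing order of these keys, and stop at the first success. This determines the answer and discovers at most one new labelled site.

Each test concerns a single site, so the sites remain independent given the history. At an undiscovered site, the history only rules out labels. Its conditional probability of being labelled is therefore at most $q$. Consequently, the probability that some mention discovers a labelled site is at most $Nq$. Also, if $\zeta_P,\zeta_Q$ are the masses that the outputs put on bumps of undiscovered labelled sites, then $\mathbb E(\zeta_P+\zeta_Q)\le2q$.

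For large $d$, the following hold together with probability at least $1/2$: every label occurs, at most $M$ sites are discovered, and $\zeta_P+\zeta_Q\le\gamma/2$. Apply Lemma B.5 to the normalized weights of the discovered sites, and use $U_{0j}=1$ and $U_{i0}=-1$ for the weight on index $0$. This gives
$$
\max_yf(P,y)\ge\varepsilon(\gamma-2\zeta_P),\qquad\min_xf(x,Q)\le-\varepsilon(\gamma-2\zeta_Q).
$$
The gap is at least $\varepsilon\gamma\ge cL\sqrt{d/M}$. ∎

## C Optimality of OFTPL

### C.1 Proof of Theorem 5.1

#### C.1.1 Notation

The set $\mathcal Z$ has Gaussian width $\bar w=2w$. For a Lipschitz function $F$ on $\mathcal Z$, put
$$
M_F(\sigma)=\max_{z\in\mathcal Z}\,[F(z)+\langle\sigma,z\rangle],\qquad\Psi(F)=\mathbb EM_F(\eta g).
$$
Let $\nabla\Psi(F)$ be the law of the maximizer when $\sigma=\eta g$. Write $\langle p,F\rangle=\int F\,dp$, and let $\mathsf W$ be the Wasserstein-1 distance. Define
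$$
B(F',F)=\Psi(F')-\Psi(F)-\langle\nabla\Psi(F),F'-F\rangle.
$$
Evaluating the objective of $M_{F'}$ at the maximizer for $F$ shows that $B\ge0$. Expanding the definition gives
$$
B(F'',F)=B(F'',F')+B(F',F)+\langle\nabla\Psi(F')-\nabla\Psi(F),F''-F'\rangle.\tag{6}
$$
Set $\beta=4\pi\bar w/\eta$.

#### C.1.2 Intermediate Results

The first lemma follows the argument in [5]. The second corresponds to Lemmas C.2 and C.3 of [1]. We include both proofs for completeness.

**Lemma C.1 (Stability).** $\mathsf W(\nabla\Psi(F),\nabla\Psi(F'))\le\beta\|F-F'\|_{\mathrm{Lip}}$.

*Proof.* Let $G=\|F-F'\|_{\mathrm{Lip}}$, which we may assume is positive. Let $z,z'$ be the maximizers for $F,F'$ at the same $\sigma$. The optimality of $z'$ gives $F(z')+\langle\sigma,z'\rangle\ge M_F(\sigma)-G\|z-z'\|$. So for every $u$,
$$
M_F(\sigma+u)\ge M_F(\sigma)+\max\{\langle u,z\rangle,\langle u,z'\rangle\}-G\|z-z'\|.
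$$
Take $u=\tau g'$, where $g'$ is an independent Gaussian vector and $\tau=2\sqrt{2\pi}\,G$. The maximum has expectation $2G\|z-z'\|$ over $g'$. Averaging also over $\sigma=\eta g$,
$$
G\,\mathbb E\|z-z'\|\le\mathbb EM_F\big(\sqrt{\eta^2+\tau^2}\,g\big)-\mathbb EM_F(\eta g)\le\big(\sqrt{\eta^2+\tau^2}-\eta\big)\bar w\le\beta G^2.\qquad∎
$$

**Lemma C.2.** *For all $F,F'$,*
$$
\frac1{2\beta}\mathsf W(\nabla\Psi(F),\nabla\Psi(F'))^2\le B(F',F)\le\frac\beta2\|F-F'\|_{\mathrm{Lip}}^2.
$$

*Proof.* The convex function $t\mapsto\Psi(F+tH)$ has the subgradient $\langle\nabla\Psi(F+tH),H\rangle$. By Lemma C.1, this is $\beta\|H\|_{\mathrm{Lip}}^2$-Lipschitz in $t$. Integrating gives the upper bound.

Next apply (6) with $F''=F'+H$. Since $B(F'',F)\ge0$,
$$
B(F',F)\ge\langle\nabla\Psi(F)-\nabla\Psi(F'),H\rangle-\frac\beta2\|H\|_{\mathrm{Lip}}^2.
$$
Taking the supremum over $H$ gives the lower bound. ∎

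In [1], the sampling error is bounded uniformly over a net, which costs dimension factors. We avoid the net by leaving out one sample at a time, as in stability arguments for generalization [21].

**Lemma C.3 (Sampling).** *Let $\hat p$ be the empirical distribution of $m$ independent samples from $p$. For fixed $S$, put $F=S+Ap$ and $\hat F=S+A\hat p$. Then*
$$
\mathbb E[B(\hat F,F)+B(F,\hat F)]\le\frac{\beta G_0^2}m,\qquad\mathbb E\Psi(\hat F)\le\Psi(F)+\frac{\beta G_0^2}m.
$$

*Proof.* Write $\hat F-F=\frac1m\sum_j\xi_j$, where $\xi_j=A(\cdot,z_j)-Ap$. Each $\xi_j$ has mean zero pointwise and Lipschitz constant at most $G_0$. Both $F$ and $\hat F-\xi_j/m$ are independent of $\xi_j$. Hence
$$
\begin{aligned}
\mathbb E[B(\hat F,F)+B(F,\hat F)]&=\mathbb E\langle\nabla\Psi(\hat F)-\nabla\Psi(F),\hat F-F\rangle\\
&=\frac1m\sum_j\mathbb E\langle\nabla\Psi(\hat F)-\nabla\Psi(\hat F-\xi_j/m),\xi_j\rangle\le\frac{\beta G_0^2}m,
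\end{aligned}
$$
by Lemma C.1. The second claim follows from $\mathbb E\Psi(\hat F)-\Psi(F)=\mathbb EB(\hat F,F)$. ∎

#### C.1.3 Main Argument

Condition on $S=S_{t-1}$, and define
$$
p_0=\nabla\Psi(S),\quad F_1=S+Ap_0,\quad\hat F=S+A\tilde R_t,\quad p=\nabla\Psi(\hat F),\quad F_2=S+Ap.
$$
The algorithm samples $\tilde R_t$ from $p_0$ and $R_t$ from $p$. Let $\Delta=\mathsf W(p,p_0)$. Applying (1) and Jensen's inequality to an optimal coupling gives $\|F_2-F_1\|_{\mathrm{Lip}}\le L_0\Delta^\alpha$.

Since $A$ is antisymmetric, $\langle p,Ap\rangle=0$. Therefore, by Lemma C.2,
$$
\Psi(F_2)-\Psi(S)=B(F_2,\hat F)-B(S,\hat F)\le B(F_2,\hat F)-\frac{\Delta^2}{2\beta}.
$$
By (6), Lemma C.2 and the inequality $ab\le a^2/(2\beta)+\beta b^2/2$,
$$
\begin{aligned}
B(F_2,\hat F)&=B(F_2,F_1)+B(F_1,\hat F)+\langle\nabla\Psi(F_1)-p,F_2-F_1\rangle\\
&\le\beta L_0^2\Delta^{2\alpha}+B(F_1,\hat F)+B(\hat F,F_1).
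\end{aligned}
$$
Now apply Lemma C.3 to $\tilde R_t$, and then to $R_t$ conditionally on $\tilde R_t$. This yields
$$
\mathbb E[\Psi(S_t)-\Psi(S_{t-1})]\le\frac{2\beta G_0^2}m+\sup_{\Delta\ge0}\left(\beta L_0^2\Delta^{2\alpha}-\frac{\Delta^2}{2\beta}\right).\tag{7}
$$

Let $\kappa=\bar w/\sqrt T$, and choose $\eta$ so that
$$
\beta=\min\left\{\frac{\kappa^{1-\alpha}}{2L_0},\frac{\kappa\sqrt m}{G_0}\right\}.
$$
The expression inside the supremum is nonpositive for $\Delta\ge\kappa$, and at most $L_0\kappa^{1+\alpha}/2$ otherwise.

The output satisfies $T\,\mathrm{gap}(P,Q)=\max_zS_T(z)\le\Psi(S_T)$. Also, $\Psi(0)=\eta\bar w=4\pi T\kappa^2/\beta$. Summing (7) over $t$ gives
$$
\mathbb E\,\mathrm{gap}(P,Q)\le\frac{4\pi\kappa^2}\beta+\frac{2\beta G_0^2}m+\frac{L_0\kappa^{1+\alpha}}2\le26L_0\kappa^{1+\alpha}+\frac{15G_0\kappa}{\sqrt m}.
$$

It remains to verify (1) for $f\in\mathcal G_\alpha(L)$. The gradient of $A(\cdot,z')-A(\cdot,z'')$ at $(x,y)$ is
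$$
\big(\nabla_xf(x,y'')-\nabla_xf(x,y'),\ \nabla_yf(x',y)-\nabla_yf(x'',y)\big).\tag{8}
$$
Each block has norm at most $L\min\{\|z'-z''\|,D\}^\alpha$. Since $\mathcal Z$ is convex, (1) follows. ∎

### C.2 Proof of Theorem 5.2

**Part 1.** By (2), the two blocks in (8) have Euclidean norms at most $\sqrt dL\|y'-y''\|_1$ and $\sqrt dL\|x'-x''\|_1$. So (1) holds with $\alpha=1$, $L_0=dL$ and $G_0=\sqrt{2d}\,LD_1$. Moreover, $w\le D_1\mathbb E\|g\|_\infty\le D_1\sqrt{2\log(2d)}$. Theorem 5.1 gives the claim.

**Part 2.** By Kashin's theorem [19], there is a subspace $E$ of dimension $\lceil d/2\rceil$ on which $\|x\|_1\ge c\sqrt d\,\|x\|$. Let $\mathcal X=E\cap r\mathbb B$ with $r=D_1/(2\sqrt d)$. Its $\ell_1$ diameter is at most $D_1$, and $v_E\ge D_1/3$.

Carry out the construction of Theorem 4.1 inside $E$, with $\alpha=1$ and smoothness constant $L'$. Extend the game to $\mathbb R^{2d}$ by orthogonal projection. The proof, including the comparison of keys, is unchanged. On $\mathcal X^2$, the left side of (2) is at most
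$$
\sqrt2L'\|z-z'\|\le CL'\|z-z'\|_1/\sqrt d.
$$
We may therefore take $L'=c\sqrt d\,L$. Since $T\ge d$, the resulting lower bound is $c\sqrt d\,LD_1^2/(T\log N)$.

**Part 3.** By scaling, take $\mathcal X=[-1,1]^d$ and $D_1=2d$. Greedy selection and Hoeffding's inequality give at least $e^{d/8}$ sites $z\in\{\pm1\}^d$ with pairwise inner products at most $d/2$.

Replace the bump function at $z$ by $\chi_1(\langle z,x\rangle/d)$, where $\chi_1:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,0.8]$, and has $\chi_1(1)=1$. The supports are disjoint in $\mathcal X$, because $\langle z+z',x\rangle\le d+\langle z,z'\rangle\le1.5d$.

Let $n=T+2$. Give the sites independent labels $\ell_z\in\{1,\dots,n\}$ with $\mathbb P(\ell_z\ge j)=N^{-3(j-1)}$. Define $f$ by (3) with $U_{ij}=\operatorname{sign}(j-i)$. Every entry of its Hessian on $\mathcal X^2$ is at most $C\varepsilon/d^2$ in absolute value. So (2) holds with $\varepsilon=cLD_1^2$.

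In the ideal run, answer round $t$ using the labels $\min\{\ell_z,t+1\}$. The queries of round $t$ then depend only on the values $\min\{\ell_z,t\}$. Given these values, any site has label above $t$ with probability at most $N^{-3}$. Thus, except with probability $N^{-2}$, no point mentioned in any round $t$ lies in a bump with label above $t$.

On this event, all labels above $t$ have the same coefficient in every objective of round $t$. Truncating the labels changes neither these objectives nor the local answers, so the ideal run is the true run.

The ideal output depends only on the values $\min\{\ell_z,n-1\}$, so $\mathbb E\int\phi_n\,d(P+Q)\le2N^{-3}$. Label $n$ is absent with probability at most $\exp(-e^{d/8}N^{-3(T+1)})$, which is below $0.01$ when $T\le d/(100\log N)$. The calculation (5) now gives $\mathrm{gap}(P,Q)\ge\varepsilon$ with probability at least $0.9$. ∎
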